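# The Price of Mutual Information Skill Learning for Goal-Reaching, and the Kakeya Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual information skill learning (MISL) pretrains skills that are easy to tell apart, in the hope that they will later reach goals. Recent work relates the mutual information of a skill set to the goal-reaching performance of that same set. We ask how the $k$ skills selected by MISL compare with the *best* $k$ skills, and call the worst-case ratio the price of MISL. In general environments the price is of order $k/\log k$, and no choice of behavioral variable built from the state trajectory improves it. Arbitrary skills already achieve ratio $k$. Against skills with log-concave outcomes in $\mathbb R^d$, however, MISL does much better. Its price is bounded independently of $k$ under bounded anisotropy, is $(\log k)^{1+o(1)}$ in the plane, is $k^{o(1)}$ in three dimensions, and is $O(\sqrt k)$ in every fixed dimension. We prove that the price is $k^{o(1)}$ in all dimensions if and only if a discretized Kakeya conjecture holds in all dimensions. This equivalence already holds for Gaussian skills.

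## 1 Introduction

MISL learns $k$ skills by maximizing the mutual information (MI) between a skill's index and the states it produces [2–4]. The skills are then often used for goal-conditioned reinforcement learning (GCRL). Modirshanechi et al. [1] asked why this should work. They distinguished three GCRL formulations: persistent goals, exact timing, and opportunity windows. For the first two, they bounded a matching MI from both sides in terms of goal-reaching performance.

Those bounds relate two scores of one policy, so they do not say whether MISL selects a good policy among those available. They also concern finite state spaces, and [1] leaves the continuous case open. This suggests two questions. *How much worse are the $k$ skills chosen by MISL than the best $k$ skills for goal-reaching? What property of the environment makes the loss small?*

The answers come from geometry. MI measures how many skills can be *packed* with little overlap, while goal-reaching measures how much of the state space they *cover*.

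**Contribution 1. No MISL objective is near-optimal in all environments** (Theorem 4.1). For every behavioral variable built from the state trajectory, exact maximizers can lose a factor of order $k/\log k$ in all three formulations.

**Contribution 2. A covering inequality characterizes when MISL works** (Theorem 5.1). The resulting guarantee tolerates optimization error and assumes nothing about the learned skills.

**Contribution 3. MISL competes with the best log-concave skills** (Theorem 6.1). This gives guarantees in continuous state spaces, with the sharp order for Gaussians of common covariance and the sharp power of $\log k$ in the plane.

**Contribution 4. Near-optimality in all dimensions is equivalent to the Kakeya conjecture**, in the discretized form stated in Section 6 (Theorem 6.2).

## 2 Related work

**Guarantees for MISL.** Eysenbach et al. [5] showed that MISL need not learn an optimal skill for every reward. Ji et al. [6] used empowerment to lower-bound adaptation to isotropic random rewards in tabular environments, and showed that the analogue fails for continuous rewards. Ruiz-Serra et al. [7], like [1], connect goal attainment to MI through Fano's inequality. We are not aware of earlier sharp bounds on the ratio between MISL skills and the best equally large skill set for goal-reaching.

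**Regret and redundancy.** The logarithm of our performance measure is Shtarkov's minimax regret [8], and channel capacity is the minimax redundancy [9]. For regular $d$-parameter models, their difference tends to $d/2$ [10, 11]. The same constant appears in Theorem 6.1(1). Mourtada [12] studies both quantities for Gaussian location families. Our main difficulty is that each skill has its own covariance.

**Covering lemmas and Kakeya sets.** The link between covering and maximal inequalities is classical [13]. We use the projective map that relates Kakeya and Nikodym problems [14], and a product argument like that of Keleti [15]; see also [16]. We also use the ball-growing method of [17] and the planar construction presented by Keich [18].

## 3 Notation and preliminaries

The state space is either finite, with counting measure, or $\mathbb R^d$, with Lebesgue measure. We write $|E|$ for the measure of $E$, $D$ for the KL divergence, and $h$ for the binary entropy. Logarithms are natural.

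**Skills and test-time performance.** Fix an initial state. Under exact timing, $\mathrm{ET}(K)$, the value of a policy for goal $g$ is $p(g)$, where $p$ is the density of the state $S_K$. Under persistent goals, $\mathrm{Pe}(\gamma)$, the same holds with a geometric time in place of $K$. In $\mathbb R^d$, $p(g)$ is the success probability per unit volume of a small target. We identify a skill with its density $p$.

Let $\mathcal P$ be the set of available skills, given either by all policies or by a policy class. A *library* is a tuple $L=(p_1,\dots,p_k)\in\mathcal P^k$, with repetitions allowed. When every goal is assigned its best skill, the total performance is
$$V(L)=\int\max_z p_z(g)\,dg\in[1,k].$$
On a finite space, this is the number of states times the test-time performance of [1].

The opportunity-window formulation $\mathrm{OW}(K,\gamma)$ appears only in Theorem 4.1(2). There $p_z(g)$ is replaced by $\mathbb E[\gamma^{T_g-1}\mathbf 1_{T_g\le K}]$, where $T_g\ge1$ is the first time of visiting $g$.

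**MISL and capacity.** The matching MISL objective is
$$I(L)=\frac1k\sum_zD(p_z\|\bar p),\qquad \bar p=\frac1k\sum_zp_z .$$
A library is *$\Delta$-optimal* if $I(L)\ge\sup_{\mathcal P^k}I-\Delta$. Maximizing the MI over skill priors gives the capacity. By the redundancy–capacity theorem [9],
$$\mathrm{Cap}(L)=\min_q\max_zD(p_z\|q),$$
and the minimum is attained by the mixture under an optimal prior. Taking $q=\max_zp_z/V(L)$ shows that
$$e^{I(L)}\le e^{\mathrm{Cap}(L)}\le V(L).\tag{1}$$

**The price of MISL.** Let $\mathcal D$ be a class of densities. Its *price* $\rho_k(\mathcal D)$ is the supremum of $V(L')/V(L)$ over all $\mathcal P\subseteq\mathcal D$, all $L'\in\mathcal P^k$, and all $1$-optimal $L\in\mathcal P^k$. Always $\rho_k\le k$.

**Summary of standing assumptions.** Goals are states and are weighted uniformly. The MISL prior is uniform, the goal-to-skill map is optimal, and $k\ge2$. Asymptotics are in $k$, with $d$ fixed. All proofs are in Appendix A.

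## 4 No MISL objective is near-optimal in all environments

MISL methods maximize $I(Z;S')$ for different behavioral variables $S'$, such as a terminal state, a transition, or a whole state sequence. The matching variables of [1] turn out to have the best possible worst-case order, but that order is nearly trivial.

**Theorem 4.1.**

1. *For $\mathrm{Pe}$ and $\mathrm{ET}$, every $\Delta$-optimal library $L$ and every library $L'$ satisfy*
$$V(L')\le e^\Delta\frac{k}{\log k}V(L).$$
2. *Let the states be $0,1,\dots,k$, with initial state $0$. Let $S'$ be any fixed, possibly randomized, function of the state trajectory. There is an environment in which some library has*
$$V\ge\frac{k}{32(2+\log 16k)},$$
*while an exact maximizer of $I(Z;S')$ over all skill-conditioned policies has $V\le3$. This holds simultaneously for $\mathrm{Pe}$, $\mathrm{ET}$, and $\mathrm{OW}$. Every maximizer has $V\le 3$, unless $S'$ has the same law on all trajectories $(0,j,j,\dots)$ with $j\ge1$.*

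Intuitively, going from two distinct skills to $k$ multiplies coverage by about $k$, but multiplies MI by only about $\log k$. MISL therefore prefers two reliable skills to $k$ skills whose success probability is a small multiple of $1/\log k$. Any explanation of its success must use additional structure.

## 5 A covering inequality determines when MISL works

Define the gap between covering and packing by
$$\Gamma_k(\mathcal D)=\sup_{L\in\mathcal D^k}V(L)\,e^{-\mathrm{Cap}(L)}.$$
Call an integrable function $\mu\ge0$ a *$\lambda$-core* of $L$ if
$$\Pr_{X\sim p}[\mu(X)\ge p(X)]\ge\lambda\quad\text{for every }p\in L.$$
Let $H_k(\lambda)$ be the supremum of $V(L)/\int\mu$ over all $L\in\mathcal D^k$ and their $\lambda$-cores.

For example, suppose the skills are uniform on sets of equal volume, and a region $E$ contains a $\lambda$-fraction of each set. Then their union has volume at most $H_k(\lambda)|E|$. Both $\Gamma_k$ and $H_k$ are nondecreasing in $k$, since skills may be repeated.

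**Theorem 5.1.**

1. *For any set $\mathcal P$ of available skills, any $\Delta$-optimal $L\in\mathcal P^k$, and any $L'\in(\mathcal P\cap\mathcal D)^k$,*
$$\boxed{V(L')\le2e^\Delta\,\Gamma_k(\mathcal D)\,V(L).}\tag{2}$$
2. *If $\mathcal D$ is a translation-invariant class on $\mathbb R^d$, then $\Gamma_k/2\le\rho_k\le2e\,\Gamma_k$.*
3. *For every $\lambda\in(0,1)$,*
$$\tfrac12H_k(\lambda)^\lambda\le\Gamma_k\le e\,(ek)^{\lambda/(1-\lambda)}H_k(\lambda).\tag{3}$$
*Moreover,*
$$\Gamma_k\le\sum_{j\ge0}e^{1-j}H_k\Big(\frac1{(j+1)(j+2)}\Big).\tag{4}$$

Thus a translation-invariant class has price $k^{o(1)}$ exactly when $H_k(\lambda)=k^{o(1)}$ for every fixed $\lambda$. In (2), only the competing library must belong to $\mathcal D$. The dynamics and the learned skills are arbitrary.

## 6 For log-concave skills, the price is a Kakeya problem

Log-concave outcomes include all Gaussians. They arise under exact timing from linear dynamics, independent log-concave noise, and affine feedback. The class is closed under projection onto goal-relevant coordinates. It is also closed under convolution with the uniform law on a ball, so a fixed goal tolerance can be handled by adding that noise to $S'$.

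Feedback lets each skill shape its own covariance, so outcomes can resemble thin tubes pointing in different directions. The Kakeya conjecture concerns how much such tubes can overlap. Let $N_\delta(F)$ be the least number of closed $\delta$-grid cubes covering $F$. For $d\ge2$, we use the following discretized form.

> **Kak($d$).** For all $\lambda,\varepsilon\in(0,1)$ there is $c>0$ such that, for all $\delta\in(0,1)$, the following holds. If a compact set $F\subset\mathbb R^d$ meets each of $n$ unit segments with $\delta$-separated directions in length at least $\lambda$, then $N_\delta(F)\ge c\,\delta^{\varepsilon-1}n$.

This statement follows from the Kakeya maximal conjecture, and it implies that Kakeya sets have Minkowski dimension $d$. Córdoba [19] proved it for $d=2$.

For $d=3$, it follows from Wang and Zahl [20, Theorem 1.2]. For small $\delta$, they show that subsets $Y(T)$ of density $\lambda$ in direction-separated $\delta$-tubes $T$ in the unit ball satisfy $|\bigcup Y(T)|\ge\delta^\varepsilon\lambda^{C(\varepsilon)}\sum|T|$. Take $Y(T)$ to be the part of $T$ within distance $\delta$ of $F$, and sum over a bounded-overlap cover by unit balls.

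### 6.1 MISL competes with the best log-concave library

**Theorem 6.1.** *In every environment with state space $\mathbb R^d$, the guarantee (2) holds with the following bounds.*

1. *For Gaussians with a common covariance, $\Gamma_k\le e^{d/2}$, and $\Gamma_k\to e^{d/2}$ as $k\to\infty$.*
2. *For log-concave densities whose covariances have condition number at most $\kappa$, $\Gamma_k\le C(d,\kappa)$. This includes all log-concave densities on the line.*
3. *For all log-concave densities on the plane,*
$$(\log k)^{1-o(1)}\le\Gamma_k\le C\log k.$$
*The lower bound already holds for Gaussians.*
4. *For all log-concave densities on $\mathbb R^d$, $\Gamma_k\le C(d)\sqrt k$.*
5. *If Kak($d$) holds, then $\Gamma_k=k^{o(1)}$ for all log-concave densities on $\mathbb R^d$. In particular, this holds unconditionally for $d=3$.*

*In each case, the price $\rho_k$ is within an absolute constant factor of $\Gamma_k$.*

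Part 1 shows that, for large libraries, the price grows exponentially with dimension even under isotropic noise. This gives some support to the practice of showing the discriminator only the agent's planar position [3, 4].

Log-concavity cannot be relaxed to mixtures of two Gaussians, even on the line. Let $\varphi$ be the standard normal density, and take
$$p_z=(1-\epsilon)\varphi+\epsilon\,\varphi(\cdot-x_z),\qquad \epsilon=1/\log k,$$
with $k\ge3$ and widely separated $x_z$. Convexity of $D$ gives $\mathrm{Cap}\le\epsilon\log k=1$, while $V\ge\epsilon k/2$. The price is again of order $k/\log k$.

### 6.2 The Kakeya hypothesis is necessary

**Theorem 6.2.** *Suppose Kak($d$) fails for some $d$. Then there is a dimension $d'$ such that, for infinitely many $k$, some finite set $\mathcal P$ of Gaussian skills on $\mathbb R^{d'}$ satisfies*
$$\max_{L'\in\mathcal P^k}V(L')\ge k^{1/d'}\,V(L)$$
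*for every exact maximizer $L$ of $I$. Consequently, the following are equivalent.*

1. *In every dimension, the price for Gaussian skills is $k^{o(1)}$.*
2. *In every dimension, the price for log-concave skills is $k^{o(1)}$.*
3. *Kak($d$) holds for every $d\ge2$.*

Kulkarni [21] reports a recent manuscript on local smoothing that would settle the Kakeya conjecture in all dimensions. Local smoothing implies the maximal conjecture (see [14]), so such a result would make all three statements true. We have not examined that manuscript and do not rely on it.

## 7 Conclusion

Matching the MISL objective to the GCRL formulation does not by itself make pretraining useful: in the worst case, it improves on arbitrary skills by only a logarithmic factor. Diverse skills reach goals when a covering inequality holds for the competing outcome distributions. For log-concave outcomes, that inequality comes from classical maximal theorems in the simplest cases and from the Kakeya estimate in general.

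**Limitations.** For $d\ge4$, our unconditional bound for all log-concave skills is $O(\sqrt k)$. The equivalence in Theorem 6.2 ranges over all dimensions, and we do not claim it one dimension at a time. The price lower bounds in Theorem 6.1 use the one-nat tolerance, whereas Theorems 4.1(2) and 6.2 concern exact maximizers. Log-concavity is natural for exact timing, but discounted occupancies are usually not log-concave. We give no positive guarantee for opportunity windows or non-uniform goals, and we do not address how to optimize MI.

## A Proofs of the formal statements in the main text

The letters $c,C$ denote positive constants that may change from line to line.

### A.1 Proof of Theorem 4.1

*Part 1.* The best decoder identifies a uniformly drawn skill of $L'$ with probability $V(L')/k$. Fano's inequality, as in [1], gives
$$V(L')\le\frac k{\log k}\big(I(L')+\log2\big)\le\frac k{\log k}e^{I(L')}.$$
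Now use $I(L')\le I(L)+\Delta$ and (1).

*Part 2.* We make the states $1,\dots,k$ absorbing and let every action leave state $0$. All three formulations then give goal $g$ the value $\Pr[S_1=g]$. Let $W_j$ be the law of $S'$ on the trajectory $(0,j,j,\dots)$, and let $e_j$ be the point mass at $j$.

The squared Hellinger distance $\mathfrak h(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ is jointly convex, and its square root is a metric. We use the standard inequalities (see [22])
$$\mathfrak h(P,Q)\le D(P\|Q),\qquad D(P\|Q)\le(2+\log r)\,\mathfrak h(P,Q)\ \text{ if }P\le rQ.\tag{5}$$
Relabel the states so that $m=\max_{i,j}\mathfrak h(W_i,W_j)$ is attained at $(1,2)$.

*The environment.* There are two *coarse* actions, with next-state laws
$$b_i=\tfrac{15}{16}e_i+\tfrac1{16}\mathrm{Unif}\{1,\dots,k\},\qquad i=1,2.$$
Let $B_1,B_2$ be the induced laws of $S'$, and let $\beta$ be their capacity. Let $b$ and $Q$ be the mixtures of the $b_i$ and of the $B_i$ under an optimal prior. There are also $k$ *fine* actions, with next-state laws
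$$(1-\epsilon)b+\epsilon e_j,\qquad \epsilon=\frac1{32(2+\log16k)}.$$
The library of fine actions has $V\ge\epsilon k$. If $m=0$, every library is a maximizer, including a constant one with $V=1$. Assume from now on that $m>0$.

*Fine actions carry little information.* Convexity gives $\mathfrak h(W_i,B_i)\le m/16$. The triangle inequality and (5) then give
$$\sqrt m/2\le\sqrt{\mathfrak h(B_1,B_2)}\le2\sqrt\beta,$$
so $m\le16\beta$. Also $W_j\le16kQ$ and, by convexity, $\mathfrak h(W_j,Q)\le m$. The law of $S'$ under a fine action therefore has divergence from $Q$ at most
$$\epsilon D(W_j\|Q)\le\epsilon(2+\log16k)\,16\beta=\beta/2.$$

*Maximizers avoid them.* Let $f$ be the probability of taking a fine action, averaged over the skills of a library. MI is at most the average divergence from $Q$, so convexity gives $I(Z;S')\le(1-f/2)\beta$.

Let $w\ge1/2$ be the larger weight in the optimal prior on coarse actions. Use that action in $\lfloor kw\rfloor$ skills and the other coarse action in the rest. MI is concave in the prior and vanishes at weight $0$, so this library has MI at least $(1-2/k)\beta$. Every maximizer thus has $f\le4/k$.

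Each skill's next-state law is at most $b_1+b_2$ plus its $\epsilon e_j$ terms. Hence every maximizer has $V\le2+\epsilon kf\le3$. $\square$

### A.2 Proof of Theorem 5.1

*Part 1.* Let $w$ be an optimal prior for $L'$, with mixture $q$. Draw $k$ skills independently from $w$. The resulting library $\hat L$ has empirical weights $\hat w$ and mixture $\hat q$, and
$$I(\hat L)=\sum_z\hat w_zD(p'_z\|q)-D(\hat q\|q).$$
The first term has mean $\mathrm{Cap}(L')$. By data processing and Jensen's inequality,
$$\mathbb ED(\hat q\|q)\le\mathbb ED(\hat w\|w)\le\log\mathbb E\sum_{z:w_z>0}\frac{\hat w_z^2}{w_z}\le\log\Big(1+\frac{k-1}k\Big).$$
Thus $I(L)\ge\mathrm{Cap}(L')-\log2-\Delta$. With (1) and the definition of $\Gamma_k$, this proves (2).

*Part 2.* The upper bound is part 1. The lower bound is part (a) of the next lemma. Part (b) will be used for Theorem 6.2.

**Lemma A.1.** *Let $L'$ consist of $n$ densities on $\mathbb R^d$, and put $\beta=\mathrm{Cap}(L')$. Adding finitely many translates of one of them gives a set $\mathcal P$ with whichever of these properties we choose.*

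*(a) Some $1$-optimal library of size $n$ has $V\le2e^\beta$.*

*(b) For some $k\in[n,2n)$, every exact maximizer of size $k$ has $V\le8\sqrt{ne^\beta}$.*

*Proof.* Add $M$ translates $d_1,\dots,d_M$, called decoys. As their mutual distances grow, they can be told apart with vanishing error. The MI of a library of decoys therefore tends to the entropy of their frequencies.

(a) Take $M=\lceil e^\beta\rceil\le n$, and let $q$ attain $\mathrm{Cap}(L')$. Every available skill has divergence at most $\log2M$ from $(e^\beta q+\sum_jd_j)/(e^\beta+M)$. Hence every library has $I\le\log2M$.

Spread the $n$ slots as evenly as possible over the decoys. If $t$ is the fractional part of $n/M\ge1$, their frequencies satisfy
$$M\sum_jw_j^2\le1+\frac{t(1-t)}{(1+t)^2}\le\frac98.$$
Their entropy is therefore at least $\log(8M/9)$. Since $\log(9/4)<1$, this library is $1$-optimal for distant decoys. It has $V\le M\le2e^\beta$.

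(b) Take $M=\lceil\sqrt{ne^\beta}\rceil\le n$ and $k=M\lceil n/M\rceil$. Suppose a library gives a fraction $f>0$ of its slots to members of $L'$. The chain rule gives
$$I\le h(f)+f\beta+(1-f)\log M\le\log M+f\log\frac{e^{1+\beta}}{fM}.$$
The balanced library of decoys has $I\to\log M$, and $f$ takes finitely many values. For distant decoys, every maximizer therefore has $f\le e^{1+\beta}/M$. It follows that $V\le M+fk\le(2+2e)\sqrt{ne^\beta}$. $\square$

*Part 3.* For the lower bound, let $\mu$ be a $\lambda$-core of $L$ with mass $m$, and write $V=V(L)$. By (1), we may assume $m\le V$. Put
$$q=\frac\mu{2m}+\frac{\max_zp_z}{2V}.$$
For $p\in L$, the ratio $p/q$ is always at most $2V$, and it is at most $2m$ with $p$-probability at least $\lambda$. Hence $e^{\mathrm{Cap}(L)}\le2m^\lambda V^{1-\lambda}$, as required.

For the upper bounds, let $q$ attain $\beta=\mathrm{Cap}(L)$. For $p\in L$ and $X\sim p$, set $Y=\log(p(X)/q(X))$. Then $\mathbb EY\le\beta$ and $\mathbb EY_-\le\mathbb Ee^{-Y}\le1$, so $\mathbb EY_+\le\beta+1$. By Markov's inequality, $e^{(\beta+1)/(1-\lambda)}q$ is a $\lambda$-core. Since $e^\beta\le k$, this proves (3).

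Finally,
$$1\le\mathbb E(\beta+1-Y)_+\le\sum_{j\ge0}\Pr[Y\le\beta+1-j].$$
The numbers $\lambda_j=1/((j+1)(j+2))$ sum to one. So each $p\in L$ has an index $j$ with $\Pr[Y\le\beta+1-j]\ge\lambda_j$. The skills with index $j$ share the $\lambda_j$-core $e^{\beta+1-j}q$. Since $V$ is subadditive over sublibraries, (4) follows. $\square$

### A.3 Proof of Theorem 6.1, parts 1–4

*Part 1.* A linear change of variables preserves $V$ and $\mathrm{Cap}$. We may thus take $p_z=\varphi(\cdot-x_z)$, with $\varphi$ the standard normal density on $\mathbb R^d$. For any density $q$ and $X\sim p_z$, Jensen's inequality gives
$$(q*\varphi)(g)=\mathbb E\,\frac{q(X)\varphi(g-X)}{p_z(X)}\ge e^{-D(p_z\|q)-d/2}\,p_z(g).$$
Take the optimal $q$, maximize over $z$, and integrate. This gives $V\le e^{d/2+\mathrm{Cap}}$.

For sharpness when $d=1$, place the means on a grid of mesh $\eta$ spanning $[0,\ell]$. Then $V\ge\ell e^{-\eta^2/8}/\sqrt{2\pi}$. The density $q(x)\propto e^{-\mathrm{dist}(x,[0,\ell])/\sqrt\ell}$ gives
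$$e^{\mathrm{Cap}}\le(\ell+2\sqrt\ell)\,e^{1/\sqrt\ell}/\sqrt{2\pi e}.$$
The ratio of these bounds tends to $\sqrt e$ as $\eta\to0$ and $\ell\to\infty$. For general $d$, take products: $V$ multiplies, and $\mathrm{Cap}$ is subadditive.

**From densities to ellipsoids.** Here constants depend only on $d$. For a log-concave $p$ with mean $b$ and covariance $\Sigma$, put
$$\|x\|_p=|\Sigma^{-1/2}(x-b)|,\qquad a_p=(\det\Sigma)^{-1/2}.$$
We use the standard envelope bound [23, Theorem 2]
$$p(x)\le Ca_pe^{-c\|x\|_p}.\tag{6}$$
Let $\mu$ be a $\lambda$-core of a library containing $p$. Define the ellipsoid $B_p=\{x:\|x\|_p\le2\sqrt{d/\lambda}\}$, whose volume is $C\lambda^{-d/2}/a_p$.

By Chebyshev's inequality, the complement of $B_p$ has $p$-mass at most $\lambda/4$. So does the part of $B_p$ where $p<\lambda/(4|B_p|)$. Hence $\mu\ge\lambda/(4|B_p|)$ on a subset of $B_p$ of $p$-mass at least $\lambda/2$. By (6), this subset has volume at least $c\lambda/a_p$. Thus, with $\lambda'=c\lambda^{1+d/2}$,
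$$\big|\{\mu\ge\lambda'a_p\}\cap B_p\big|\ge\lambda'|B_p|.\tag{7}$$

Write $RB$ for the dilate of $B$ by $R$ about its center. Let $A_k(\lambda)$ be the best constant in the implication
$$|E\cap B_i|\ge\lambda|B_i|\ \text{ for all }i\le k\quad\Longrightarrow\quad\Big|\bigcup_iRB_i\Big|\le A_k(\lambda)R^{2d}|E|.\tag{8}$$
Here $R\ge1$, $E$ is measurable, and the $B_i$ are ellipsoids with shapes allowed by the class.

**Lemma A.2.** $H_k(\lambda)\le CA_k(\lambda')/\lambda'$.

*Proof.* Suppose $p(g)>t$, and choose the integer $R\ge1$ with $R-1\le\|g\|_p<R$. Then $g\in RB_p$, and (6) gives $a_p>te^{c(R-1)}/C$. Apply (7) and (8) to the skills satisfying this last inequality:
$$\big|\{\max_zp_z>t\}\big|\le A_k(\lambda')\sum_{R\ge1}R^{2d}\,\big|\{\mu\ge\lambda'te^{c(R-1)}/C\}\big|.$$
Integrate over $t>0$, and use $\sum_RR^{2d}e^{-c(R-1)}<\infty$. $\square$

*Part 2.* Let $\mathcal M$ be the Hardy–Littlewood maximal operator. For ellipsoids of bounded eccentricity, $\mathcal M\mathbf 1_E\ge c(d,\kappa)\lambda R^{-d}$ on $RB_i$. The weak $(1,1)$ inequality gives $A_k(\lambda)\le C(d,\kappa)/\lambda$. Now apply Lemma A.2 and (4). The sum in (4) converges because the dependence on $1/\lambda$ is polynomial.

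*Part 3, upper bound.* For a set $\Omega$ of at most $k$ unit vectors in the plane, let
$$\mathcal M_\Omega f(x)=\sup_{v\in\Omega,\ r>0}\frac1{2r}\int_{-r}^r|f(x+tv)|\,dt.$$
Katz [24] proved that $|\{\mathcal M_\Omega f>s\}|\le C(\log k)\|f\|_2^2/s^2$.

Take $\Omega$ to be the major-axis directions of the $B_i$. Let $g\in RB_i$, where $RB_i$ has semi-axes $a\ge b$ and major direction $v$. Each point of $RB_i$ lies in the disc of radius $3b$ about $g+tv$ for a set of $t\in[-3a,3a]$ of length at least $2b$. Hence
$$\mathcal M_\Omega\mathcal M\mathbf 1_E(g)\ge\frac{2b\,|E\cap B_i|}{6a\cdot9\pi b^2}\ge\frac\lambda{27R^2}.$$
Since $\mathcal M$ is bounded on $L^2$, we obtain $A_k(\lambda)\le C\lambda^{-2}\log k$. Apply Lemma A.2 and (4).

*Part 3, lower bound.* Let $k=2^n$ and $\delta=2^{-n}$. For $\omega\in\{0,1\}^n$, define the line
$$\xi_\omega(u)=\sum_{j=1}^n\omega_j2^{-j}(u-j/n).$$
For $u\in[0,\frac12]$, put $J=\lceil nu\rceil$. The terms with $j>J$ have total absolute value at most $3\cdot2^{-J}/n$. So the values $\xi_\omega(u)$ lie in $2^J$ intervals of that length. Their $r\delta$-neighborhood $E_u$ has length at most $3/n+2^{J+1}r\delta\le C(r)/n$.

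For $u\in[2,3]$, these values are $\delta$-separated. Indeed, if two strings first differ at $j$, their values differ by at least $(u-j/n)(2^{-j}-\sum_{l=j+1}^n2^{-l})\ge\delta$.

Let $p_\omega$ be the Gaussian law of $(\xi_\omega(U)+\delta\zeta,\,U)$, where $U\sim\mathcal N(\frac14,s^2)$ and $\zeta\sim\mathcal N(0,1)$ are independent. Given $\lambda<1$, fix $s$ and $r$ so that $\Pr[0\le U\le\frac12,\ |\zeta|\le r]\ge\lambda$. Then
$$\mu(x,u)=\frac{\mathbf 1[0\le u\le\frac12,\ x\in E_u]}{2\pi s\delta}$$
is a $\lambda$-core of mass at most $C(\lambda)k/n$. Separation gives
$$V\ge k\Pr[2\le U\le3,\ |\zeta|<\tfrac12]=c(\lambda)k.$$
By (3), $\Gamma_k\ge c(\lambda)n^\lambda$. The claim follows because $\lambda<1$ is arbitrary and $\Gamma_k$ is nondecreasing.

*Part 4.* For any point $g$ and any measurable subset $G$ of the unit ball,
$$|G|\le C\sup_{\text{rays from }g}\mathrm{length}(G\cap\text{ray}).\tag{9}$$
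This follows from polar coordinates about $g$. The directions that hit the ball have measure at most $C(1+|g|)^{1-d}$, and the ball lies within distance $1+|g|$ of $g$.

For a $\lambda$-core $\mu$, define
$$\Phi(g)=\int_0^1\!\!\int\mu(x)\,\mu\big((1-t)g+tx\big)(1-t)^d\,dx\,dt.$$
Integrating first in $g$ gives $\int\Phi=(\int\mu)^2$.

Fix a skill $p$, a point $g$, and the integer $R$ with $R-1\le\|g\|_p<R$. Let $F$ be the set in (7), and measure lengths in affine coordinates where $B_p$ is the unit ball. Call $x\in F$ *good* if the segment $[g,x]$ meets $F$ in length at least $\ell$.

On each ray from $g$, the points of $F$ that are not good have total length at most $\ell$. By (9), taking $\ell=c\lambda'$ makes at least half of $F$ good. For good $x$, the set of $t\in[0,1]$ with $(1-t)g+tx\in F$ has measure at least $\ell/(2R)$. Using (6) in the last step,
$$\Phi(g)\ge(\lambda'a_p)^2\cdot\frac{\lambda'|B_p|}2\cdot\frac{(\ell/2R)^{d+1}}{d+1}\ge c\,(\lambda')^{d+4}\,p(g).$$
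Thus $V\le C(\lambda')^{-d-4}(\int\mu)^2$. Since $V\le\sqrt{kV}$, we get $H_k(\lambda)\le C\lambda^{-C}\sqrt k$. Apply (4). $\square$

### A.4 Proof of Theorem 6.1, part 5

Assume Kak($d$). By Lemma A.2 and (3), it suffices to show that $A_k(\lambda)=k^{o(1)}$ for every fixed $\lambda$. We first treat ellipsoids in a bounded range of scales, and then remove that restriction. Constants may now depend on $d$, $\lambda$, and $\varepsilon$.

**Lemma A.3.** *Suppose the ellipsoids $B_i$ lie in the unit ball, have all semi-axes at least $\delta$, and satisfy $|E\cap B_i|\ge\lambda|B_i|$. Then, for all $\varepsilon>0$ and $R\ge1$,*
$$\Big|\bigcup_iRB_i\Big|\le C\delta^{-\varepsilon}R^{2d}|E|.$$

*Proof. Step 1: discretize.* We may assume that $E$ lies in the unit ball. Let $F$ be the union of the closed $\delta$-grid cubes in which $E$ has density at least $\frac\lambda2(1+\sqrt d)^{-d}$. Then $|F|\le C|E|$. Every cube meeting $B_i$ lies in $(1+\sqrt d)B_i$, so $|F\cap B_i|\ge\lambda|B_i|/2$.

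*Step 2: choose rays.* Let $g\in RB_i$, and apply (9) in coordinates where $B_i$ is the unit ball. Some ray from $g$ meets $F\cap B_i$ in length at least $c\ell$, where $\ell\in[\delta,1]$ is the radius of $B_i$ in the direction of the ray. The intersection lies in a segment of length $2\ell$, within distance $2R\ell$ of $g$.

Round $\ell$ up to a power of two. Classify $g$ by this value and by the index and sign of the largest coordinate of the ray's direction. There are $O(\log(2/\delta))$ classes, so it suffices to bound one of them.

Permute and reflect coordinates, and dilate by $1/\ell$. Now $F$ is a union of $N$ grid cubes of side $\eta=\delta/\ell\in[\delta,1]$. The ray from $g=(y,s)\in\mathbb R^{d-1}\times\mathbb R$ has the form $(y+tv,s+t)$, with $t\ge0$ and $|v|_\infty\le1$.

For a constant $c_0>0$, this ray lies in $F$ for a set of $t$ of measure at least $2c_0$, contained in a subinterval of $[0,2R]$ of length at most $2$. Discard $t<c_0$. For some $\tau\in\{c_0,c_0+1,\dots\}$ with $\tau\le2R$, we then have
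$$\big|\{t\in[\tau,\tau+1]:(y+tv,s+t)\in F\}\big|\ge c_0/3.\tag{10}$$
Let $U_\tau$ be the set of all $(y,s)$ that satisfy (10) for some $|v|_\infty\le1$. It is compact, because $F$ is compact and the left side of (10) is upper semicontinuous.

*Step 3: turn starting points into directions.* Fix $s$ and a unit lattice cube $Q\subset\mathbb R^{d-1}$. Translate so that $s=0$ and $Q=[0,1]^{d-1}$. For $y\in Q$, the points in (10) lie in the box
$$X=\{(x,t):|x|_\infty\le4R,\ \tau\le t\le\tau+1\}.$$
Let $N(Q,s)$ count the cubes of $F$ that meet $X$. The map $\Psi(x,t)=\tau^2(x/t,1/t)$ is $CR$-Lipschitz on $X$, so
$$N_{c\eta}\big(\Psi(F\cap X)\big)\le CR^dN(Q,s).$$
Moreover,
$$\Psi(y+tv,t)=(\tau^2v,0)+\frac{\tau^2}t\,(y,1),$$
and $\tau^2/t^2\in[c,1]$ on $[\tau,\tau+1]$. Hence, whenever $y\in Q$ and $(y,s)\in U_\tau$, the set $\Psi(F\cap X)$ meets a unit segment of direction $(y,1)$ in length at least $c$.

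Take a maximal $\eta$-separated set of such $y$, of size $n$. The corresponding directions are $c\eta$-separated. Kak($d$) gives $n\le C\eta^{1-\varepsilon}R^dN(Q,s)$. Therefore
$$\big|\{y\in Q:(y,s)\in U_\tau\}\big|\le C\eta^{d-1}n\le C\eta^{d-\varepsilon}R^dN(Q,s).$$

*Step 4: sum.* Each cube of $F$ is counted for $O(R^{d-1})$ choices of $Q$, and for $s$ in an interval of length at most $2$. Summing over $Q$ and integrating over $s$ gives
$$|U_\tau|\le C\eta^{d-\varepsilon}R^{2d-1}N=C\eta^{-\varepsilon}R^{2d-1}|F|.$$
Sum over the $O(R)$ values of $\tau$, undo the dilation, and sum over the classes. The logarithm is absorbed by renaming $\varepsilon$. $\square$

**Ellipsoids of arbitrary shapes.** Let $B_1,\dots,B_k$ and $E$ satisfy the hypothesis of (8). Put $\theta=\lambda/(2k)$. Form a graph by joining $i$ and $j$ when
$$|B_i\cap B_j|\ge\theta\max(|B_i|,|B_j|).$$

*Adjacent ellipsoids are comparable.* Suppose $i$ and $j$ are adjacent, and normalize $B_i$ to the unit ball. The volume of the intersection forces every semi-axis of $B_j$ to be at least $c\theta$. Since $|B_j|\le|B_i|/\theta$, every semi-axis is also at most $C\theta^{-d}$. Thus $B_j\subseteq\Lambda B_i$ with $\Lambda=Ck^d\ge1$, and symmetrically $B_i\subseteq\Lambda B_j$.

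For centrally symmetric convex bodies, $B\subseteq B'$ implies $\Lambda B\subseteq\Lambda B'$. Hence, if two ellipsoids are at graph distance at most $m$, each lies in the $\Lambda^m$-dilate of the other.

*Clustering.* Fix an integer $m\ge1$. Pick a vertex, and grow a graph ball around it until the next step would multiply its size by at most $k^{1/m}$. This happens at a radius below $m$. Keep the ball as a cluster, set its neighbors aside, delete both from the graph, and repeat until no vertices remain.

The clusters from this round are mutually nonadjacent and contain at least a $k^{-1/m}$ fraction of the vertices. Start a new round on the vertices that were set aside. After at most $1+k^{1/m}\log k$ rounds, every vertex is in a cluster.

*Sharing out $E$.* Consider the ellipsoids clustered in one round. Assign each point of $E$ that they cover to the cluster of a smallest-volume ellipsoid containing it, breaking ties by index. This gives disjoint sets $E_{\mathcal C}$, one for each cluster $\mathcal C$.

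Let $i\in\mathcal C$. A point of $E\cap B_i$ assigned elsewhere lies in a nonadjacent $B_j$ with $|B_j|\le|B_i|$. Each such $j$ removes less than $\theta|B_i|$, so
$$|E_{\mathcal C}\cap B_i|\ge\lambda|B_i|/2.$$
Let $B_0$ be the central ellipsoid of $\mathcal C$, and map $\Lambda^mB_0$ affinely onto the unit ball. Every ellipsoid of $\mathcal C$ then lies in the unit ball and has semi-axes at least $\Lambda^{-2m}$. Lemma A.3, with $\lambda/2$ in place of $\lambda$, gives
$$\Big|\bigcup_{i\in\mathcal C}RB_i\Big|\le C\Lambda^{2m\varepsilon}R^{2d}|E_{\mathcal C}|.$$
Summing over clusters and rounds yields
$$A_k(\lambda)\le C(m)\,k^{1/m+2md\varepsilon}\,(1+\log k).$$
Choose $m$ large and then $\varepsilon$ small. $\square$

### A.5 Proof of Theorem 6.2

Suppose Kak($d$) fails, say for the parameters $\lambda$ and $\varepsilon=\sigma$. Since always $N_\delta(F)\ge1$ and $n\le C\delta^{1-d}$, there are configurations at arbitrarily small $\delta$ with
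$$N_\delta(F)\le\delta^{\sigma-1}n.$$
Constants below are independent of $\delta$.

*Step 1: turn directions into starting points.* Keep a $1/d$ fraction of the segments whose directions share their largest coordinate, and again call their number $n$. After permuting coordinates, the directions are $(v_i,1)$, where $|v_i|_\infty\le1$ and the $v_i$ are $c\delta$-separated.

Cut $F$ along the unit grid, and translate all the pieces into $[0,1]^{d-1}\times[1,2]$. This multiplies $N_\delta$ by at most a constant. For each $i$, some line $x=a_i+tv_i$ meets the new set in length at least $c$, and necessarily $|a_i|_\infty\le3$.

The map $(x,t)\mapsto(x/t,1/t)$ is bi-Lipschitz on this cube. With $u=1/t$, it sends the $i$th line to
$$x=\xi_i(u):=v_i+ua_i.$$
Let $F_u$ be the slice at height $u$ of the image set, and let $E_u$ be its $\delta$-neighborhood in $\mathbb R^{d-1}$. For each $i$, we have $\xi_i(u)\in F_u$ on a subset of $[\frac12,1]$ of measure at least $c$. The covering bound gives $\int|E_u|\,du\le C\delta^{d-1+\sigma}n$.

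Replace $F_u$ and $E_u$ by the empty set whenever $|E_u|>S:=C'\delta^{d-1+\sigma}n$. For a large constant $C'$, Markov's inequality shows that each line retains a set of heights of measure at least $c/2$.

*Step 2: bound the divergence.* Let $f_{i,u}$ be the density of $\mathcal N(\xi_i(u),\delta^2\mathrm{Id})$ on $\mathbb R^{d-1}$. Define
$$q_u=\frac1{2n}\sum_if_{i,u}+\frac{\mathbf 1_{E_u}}{2S},$$
which has mass at most one. The ratio $f_{i,u}/q_u$ is at most $2n$ everywhere, and at most $2C'\delta^\sigma n$ on $E_u$.

Draw $U\sim\mathcal N(0,1)$ and $X\sim f_{i,U}$. By Step 1, $X\in E_U$ with probability at least a constant $c_1>0$. For small $\delta$, it follows that
$$\mathbb E\log\frac{f_{i,U}(X)}{q_U(X)}\le\log2n+c_1\log(C'\delta^\sigma).\tag{11}$$

*Step 3: take products.* Fix an integer $m\ge4/(c_1\sigma)$, and let $d'=m(d-1)+1$. Constants may now depend on $m$. For $\mathbf i\in\{1,\dots,n\}^m$, set
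$$p_{\mathbf i}(x_1,\dots,x_m,u)=\varphi(u)\prod_{j=1}^mf_{i_j,u}(x_j).$$
Each $p_{\mathbf i}$ is Gaussian on $\mathbb R^{d'}$, because the $\xi_i$ are affine. Let $L'$ be the library of these $n^m$ skills. Compare them with the normalization of $\varphi(u)\prod_jq_u(x_j)$, a function of mass at most one. By (11),
$$e^{\mathrm{Cap}(L')}\le Cn^m\delta^{c_1\sigma m}\le Cn^m\delta^4.$$

On the other hand, the balls of radius $c\delta$ about the points $(v_{i_1},\dots,v_{i_m},0)$ are disjoint. Each $p_{\mathbf i}$ is at least $c\delta^{1-d'}$ on its own ball. Thus $V(L')\ge c\delta n^m$.

*Step 4: add decoys.* Lemma A.1(b) gives a finite set of Gaussians and a size $k\in[n^m,2n^m)$ for which every exact maximizer $L$ has $V(L)\le Cn^m\delta^2$. Padding $L'$ with repetitions, we obtain
$$V(L')/V(L)\ge c/\delta.$$
This ratio is at most $k$, so $k\to\infty$ as $\delta\to0$. Also $k\le C\delta^{1-d'}$, so the ratio is at least $ck^{1/(d'-1)}$, which eventually exceeds $k^{1/d'}$.

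This proves the first claim, and hence $1\Rightarrow3$. Theorems 5.1 and 6.1 give $3\Rightarrow2$, and $2\Rightarrow1$ holds because Gaussians are log-concave. $\square$
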